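# Tight Bounds for Playing Against a DP-FTRL Learner: Oblivious and Adaptive Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much an optimizer can earn above the value of a repeated zero-sum game against tree-based differentially private FTRL. Su [2026] proved a surplus of $\Omega(\eta T)$ against the entropic learner when the privacy noise is small relative to $1/\eta$. We treat general regularizers and remove the small-noise restriction. Let $\lambda$ be the Laplace scale, and let $s$ be of order $1+1/\eta+\lambda\sqrt{\log T}$. An oblivious optimizer has two sources of surplus, of orders $T/s$ and $\min\{s,T\}$, and we identify exactly the games in which each is available. An optimizer who observes the learner's earlier outputs can multiply the first by $1+\lambda\sqrt{\log s}$, and by no more. For $\eta\asymp T^{-1/2}$ and privacy level $\epsilon$, this raises the surplus from $\Theta(\sqrt T)$ to $\Theta(\sqrt T\log^{3/2}T/\epsilon)$, until it becomes linear, in every game covered by Su's theorem.

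## 1 Introduction

A private learner hides the payoffs she has seen by adding noise to their running sum. Su [2026, Theorem 4] showed that this does not protect Multiplicative Weights (MWU) from a strategic opponent. Suppose that a max-min strategy is the midpoint of two strategies that separate two of its best responses by a gap $\delta$. Alternating between them earns $\Omega(\eta T\delta^2/m)$ above $T\,\mathrm{Val}(A)$, where $m$ is the number of learner actions. The proof requires noise of size $O(1/(m\eta))$ and treats it as an error term.

We show that the noise changes the order of the optimal surplus, in a way that depends on what the optimizer observes. Put

$$K=\lceil\log_2T\rceil,\qquad \sigma=\lambda\sqrt K,\qquad s=2+\frac1\eta+\sigma .$$

Two properties of the game matter:

- $a=1$ if the max-min strategies do not form a face of the simplex, and $a=0$ otherwise. The case $a=1$ turns out to be exactly Su's assumption.
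- $b=1$ if the uniform distribution is not a min-max strategy of the learner, and $b=0$ otherwise.

Our main result, Theorem 8, gives the optimal surplus of an oblivious optimizer and, when $a=1$, of an adaptive one:

$$1+\mathrm{Sur}^{\rm obl}_T\asymp 1+a\,\frac Ts+b\min\{s,T\},\qquad\quad \mathrm{Sur}^{\rm ad}_T\asymp\bigl(1+\lambda\sqrt{\log s}\bigr)\frac Ts+b\,s .$$

Thus an oblivious optimizer experiences the noise as a smaller step size, while an adaptive optimizer profits from it. When $a=b=1$, even the best step size concedes $\Theta(\sqrt{T/\epsilon}\,\log^{3/4}T)$ to an adaptive optimizer, against $\Theta(\sqrt T+\log^{3/2}T/\epsilon)$ to an oblivious one. We also improve the factor $1/m$ in Su's bound to the optimal $1/\log m$.

Both main lower bounds begin by shifting the learner's scores by a random offset of order $s$. Averaged over the offset, her response has slope of order $1/s$ and curvature $O(1/s^2)$, whatever the regularizer. The adaptive optimizer then estimates the tree nodes that the mechanism is about to reuse, and bets on about $\log s$ levels of the tree at once.

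### 1.1 Preliminaries

**Repeated Zero-Sum Matrix Games.** Fix $A\in[-1,1]^{n\times m}$, with $m\ge 2$, and a horizon $T\ge2$. In round $t=0,\dots,T-1$, the optimizer picks $x_t\in\Delta_n$, the learner picks $y_t\in\Delta_m$, and she pays him $x_t^\top Ay_t$. Let $X^\star$ be the set of max-min strategies and $\mathrm{br}(x)=\arg\min_j(A^\top x)_j$. We center the payoffs:

$$\bar A=A-\mathrm{Val}(A)\mathbf 1\mathbf 1^\top,\qquad \ell_t=\bar A^\top x_t\in[-2,2]^m,\qquad L_t=-\sum_{u<t}\ell_u .$$

Write $\max L$ for the largest coordinate of $L$. For any min-max strategy $y^\star$,

$$\max L_t\ge\langle L_t,y^\star\rangle\ge0. \tag{1}$$

The following is the assumption of Su [2026]. It goes back to Assos et al. [2024].

**Assumption 1.** *There are $x',x''\in\Delta_n$ with $x^\star=(x'+x'')/2\in X^\star$, and $i,j\in\mathrm{br}(x^\star)$, such that $\delta:=(A^\top x')_i-(A^\top x')_j>0$.*

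**The Learner.** The regularizer $h:\Delta_m\to\mathbb R$ is permutation invariant, Hölder continuous, and $1$-strongly convex in $\ell_1$. It need not be separable or differentiable. Up to scaling, this includes the entropic, Tsallis and Euclidean regularizers. The learner plays

$$y_t=Q(L_t+Z_t),\qquad Q(L)=\arg\max_{y\in\Delta_m}\{\langle L,y\rangle-h(y)/\eta\}.$$

Adding a multiple of $\mathbf 1$ to $L$ leaves $Q(L)$ unchanged, so centering does not affect her play.

The noise comes from the padded tree mechanism of Agarwal and Singh [2017]. It has the form $Z_t=\sum_{d=0}^{K-1}\xi_{t,d}$, with one summand for each level $d$:

- If bit $d$ of $t$ is $1$, then $\xi_{t,d}$ is a *node variable*. It is shared by exactly the rounds $u$ with $\lfloor u/2^d\rfloor=\lfloor t/2^d\rfloor$. We call such a set of rounds an aligned interval of length $2^d$.
- If bit $d$ of $t$ is $0$, then $\xi_{t,d}$ is a *padding variable*, used only in round $t$.

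Distinct variables are independent, and each has i.i.d. $\mathrm{Lap}(\lambda)$ coordinates. The mechanism is calibrated for $\epsilon$-differential privacy by taking $\lambda=C_mK/\epsilon$, where $C_m\ge1$ accounts for the $\ell_1$ sensitivity. We allow any $\lambda\ge0$.

**The Optimizer.** The optimizer knows $A,h,\eta,\lambda,T$ and may randomize. His surplus is

$$\mathbb E\sum_t x_t^\top Ay_t-T\,\mathrm{Val}(A)=\mathbb E\sum_t\langle\ell_t,y_t\rangle .$$

He is *oblivious* if his play is independent of the noise. He is *adaptive* if $x_t$ may depend on the earlier private releases $L_u+Z_u$, $u<t$. He never sees the current release or $y_t$ before moving. The optimal surpluses satisfy $0\le\mathrm{Sur}^{\rm obl}_T\le\mathrm{Sur}^{\rm ad}_T\le2T$.

Our adaptive strategy uses the releases only modulo $\mathbf 1$. For MWU, and for Tsallis regularizers with parameter in $(0,1)$, the release equals $\nabla h(y_u)/\eta$ modulo $\mathbf 1$. Against these learners it is enough to observe the past mixed strategies.

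The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $A$ and $h$.

## 2 Related Work

Without noise, Assos et al. [2024] obtained surpluses of orders $\eta T$ and $1/\eta$ against MWU. Su and Vlatakis-Gkaragkounis [2026a] extended these to separable FTRL, and we use their decomposition of the reward into a potential drop and Bregman terms.

Besides Su [2026], the closest work is Su and Vlatakis-Gkaragkounis [2026b], which allows general score noise and decaying step sizes. It proves a surplus of $\Omega(1/\eta_T)$ when the limiting mean response is profitable, and of $\Omega(\sum_t\eta_t)$ under responsiveness and stability conditions. Its optimizer is oblivious. We restrict attention to tree noise and a fixed step size. In that setting we need no responsiveness condition, we prove matching upper bounds that include the noise scale, and we allow adaptive play. Our Theorem 6(ii) is a simple variant of their idea of playing against a profitable mean response.

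The additive privacy cost of Agarwal and Singh [2017] relies on replacing all the $Z_t$ by one draw, which is valid for oblivious opponents. Comparing noisy and noiseless iterates directly, as in Kairouz et al. [2021], gives a multiplicative cost. That comparison is the first case of our adaptive upper bound. Asi et al. [2023] separate oblivious from adaptive adversaries for all private algorithms, using fingerprinting instances with many experts. Our separation concerns one family of algorithms, but it holds in each fixed game satisfying Assumption 1, and it bounds surplus, which is at most regret.

Three further ideas come from earlier work. Moving a learner to a steep part of her response curve and oscillating there is due to Even-Dar et al. [2008]. Viewing perturbation as smoothing of a potential follows Abernethy et al. [2014]. Arbitrage against privacy noise appears in prediction markets [Cummings et al., 2016, Frongillo and Waggoner, 2018], where a trader sees the current noisy price. Our optimizer has to forecast it.

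## 3 Results

Let $V_r$ be a sum of $r$ independent vectors with i.i.d. $\mathrm{Lap}(\lambda)$ coordinates. Then $\mathbb E\|V_r\|_\infty^2\le2mr\lambda^2$. For $0\le r\le K$, define

$$\Phi_r(L)=\mathbb E\max_{y\in\Delta_m}\Bigl\{\langle L+V_r,y\rangle+\frac{h_{\max}-h(y)}\eta\Bigr\},\qquad \Phi=\Phi_K,$$

$$\omega=\frac{h_{\max}-h_{\min}}\eta+\mathbb E\max V_K,\qquad \beta_r=\min\Bigl\{\eta,\frac{\sqrt m}{\lambda\sqrt r}\Bigr\}.$$

Note that $\omega\lesssim s$ and $\beta_r\lesssim(1/\eta+\lambda\sqrt r)^{-1}$.

**Lemma 1.** *The function $\Phi_r$ is convex, with $\nabla\Phi_r(L)=\mathbb EQ(L+V_r)\in\Delta_m$ and $\nabla\Phi_r(0)=\mathbf 1/m$. It satisfies*

$$\max L\le\Phi_r(L)\le\max L+\omega,\qquad \|\nabla\Phi_r(L+z)-\nabla\Phi_r(L)\|_1\le\beta_r\|z\|_\infty. \tag{2}$$

*Along every play of the game, $\Phi_r(0)-\Phi_r(L_T)\le b\,\omega$.*

*Proof.* By conjugate duality, $\Phi_0$ is convex and its gradient $Q$ is $\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Averaging preserves both properties, and symmetry gives $\nabla\Phi_r(0)=\mathbf 1/m$. Choosing a vertex $y$ gives $\Phi_r(L)\ge\max L$. The upper bound follows from $\mathbb E\max V_r\le\mathbb E\max V_K$.

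Shifting a Laplace variable by $u$ costs Kullback–Leibler divergence $|u|/\lambda+e^{-|u|/\lambda}-1\le u^2/(2\lambda^2)$. Shift each summand of $V_r$ by $z/r$. By data processing, the divergence between $V_r+z$ and $V_r$ is at most $\|z\|_2^2/(2r\lambda^2)$. Pinsker's inequality then bounds the difference of gradients in $\ell_1$ by $\|z\|_2/(\lambda\sqrt r)$.

If $b=1$, the last claim follows from (1) and (2). If $b=0$, take $y^\star=\mathbf 1/m$ in (1) to get $\Phi_r(L_T)\ge\Phi_r(0)+\langle L_T,\mathbf 1/m\rangle\ge\Phi_r(0)$. □

Each $Z_t$ has the law of $V_K$. The surplus of a fixed sequence is therefore

$$\sum_t\langle\ell_t,\nabla\Phi(L_t)\rangle=\Phi(0)-\Phi(L_T)+\sum_tD_t, \tag{3}$$

where $D_t=\Phi(L_{t+1})-\Phi(L_t)+\langle\ell_t,\nabla\Phi(L_t)\rangle$. By convexity,

$$0\le D_t\le\langle\ell_t,\nabla\Phi(L_t)-\nabla\Phi(L_{t+1})\rangle. \tag{4}$$

### 3.1 Upper Bound

We begin with bounds valid in every game. The adaptive bound rests on the fact that a long-lived node can be absorbed into the potential. Only the lowest $O(\log s)$ levels are charged in every round.

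**Theorem 2.** *For every game and all $\eta,\lambda,T$,*

$$\mathrm{Sur}^{\rm obl}_T\lesssim\frac Ts+b\min\{s,T\},\qquad \mathrm{Sur}^{\rm ad}_T\lesssim\bigl(1+\lambda\sqrt{\log s}\bigr)\frac Ts+b\min\{s,T\}.$$

*Proof.* The surplus is at most $2T$, so it suffices to prove both bounds with $bs$ as the last term. The first follows from (3), since (4) and (2) give $D_t\le4\min\{1,\beta_K\}\lesssim1/s$.

For the second, convexity gives $\langle\ell,\nabla\Phi_r(L-\ell)\rangle\le\Phi_r(L)-\Phi_r(L-\ell)$. Hence, for $\|\ell\|_\infty\le2$ and any $W$,

$$\langle\ell,\nabla\Phi_r(L+W)\rangle\le\Phi_r(L)-\Phi_r(L-\ell)+4\min\{1,\beta_r(2+\|W\|_\infty)\}. \tag{5}$$

We also use $\min\{1,x/y\}\le2x/(x+y)$ for $x,y>0$.

*Case $s>T^{1/4}$.* Apply (5) with $r=0$, $L=L_t$ and $W=Z_t$. The potential terms sum to at most $b\omega$. The last term has expectation at most $C\min\{1,\eta(2+\sigma)\}\le2C(2+\sigma)/s$. This suffices, because $K\lesssim\log s$.

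*Case $s\le T^{1/4}$.* Put $k=\lceil2\log_2s\rceil\le\lceil K/2\rceil$. Divide the rounds into aligned blocks of length $2^k$, the last possibly shorter. There are at most $2^{K-k}\le2T/s^2$ blocks.

Within a block, the bits $k,\dots,K-1$ of $t$ are constant. Let $r$ of them be zero. Write $Z_t=W_t+H+P_t$, where $W_t$ collects the levels below $k$, $H$ the remaining node variables, and $P_t$ the remaining $r$ padding variables. The vector $H$ is constant over the block. The vector $P_t$ is independent of $(\ell_t,L_t,H,W_t)$, even under adaptive play. Thus

$$\mathbb E\langle\ell_t,y_t\rangle=\mathbb E\langle\ell_t,\nabla\Phi_r(L_t+H+W_t)\rangle .$$

Apply (5) with $L=L_t+H$ and $W=W_t$. By (2), the potential terms of a block $[t_0,t_1)$ sum to at most

$$\max L_{t_0}-\max L_{t_1}+\omega+2\|H\|_\infty .$$

The maxima telescope across blocks to $-\max L_T\le0$. The other terms have total expectation $O(s\cdot T/s^2)=O(T/s)$.

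Since $k\ge1$ and $r+1\le K$, the last term of (5) has expectation at most

$$C\,\frac{2+\lambda\sqrt k}{2+1/\eta+\lambda(\sqrt r+\sqrt k)}\le C\,\frac{2+\lambda\sqrt k}{s}\sqrt{\frac K{r+1}} .$$

For $t$ uniform on $\{0,\dots,2^K-1\}$, the count $r$ is $\mathrm{Bin}(K-k,\frac12)$. So the mean of $K/(r+1)$ is at most $2K/(K-k+1)\le4$. By Jensen's inequality and $2^K\le2T$, the sum over rounds is $O((1+\lambda\sqrt k)T/s)$. □

The term $T/s$ disappears when Assumption 1 fails. To show this, we first restate the assumption geometrically.

**Lemma 3.** *Assumption 1 holds if and only if $X^\star$ is not a face of $\Delta_n$, that is, $a=1$.*

*Proof.* If $X^\star$ is a face containing $(x'+x'')/2$, it contains $x'$ and $x''$. Then $\bar A^\top x'$ and $\bar A^\top x''$ are nonnegative, and their average vanishes on $\mathrm{br}(x^\star)$. Both therefore vanish there, and the assumption fails.

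Suppose that $X^\star$ is not a face. Let $I$ be the set of rows used by some max-min strategy, and take $x^0\in X^\star$ with support $I$. Some $k\in I$ has $e_k\notin X^\star$. Let $x^\star$ be the last point of $X^\star$ on the segment from $x^0$ to $e_k$. Its support is still $I$.

Some constraint $(\bar A^\top x)_j\ge0$ is tight at $x^\star$ and violated beyond it. Thus $j\in\mathrm{br}(x^\star)$ and $\bar A_{kj}<0$. A min-max strategy $y^\star$ is supported on $\mathrm{br}(x^\star)$ and has $(\bar Ay^\star)_k=0$. So $\bar A_{ki}\ge0$ for some $i\in\mathrm{br}(x^\star)$. Now take $x',x''=x^\star\pm\tau(e_k-x^\star)$ with $\tau>0$ small. □

**Proposition 4.** *If $a=0$, there is $s_0=s_0(A,h)$ such that $\mathrm{Sur}^{\rm obl}_T\lesssim1+b\min\{s,T\}$ whenever $s\ge s_0$.*

*Proof.* Let $X^\star$ be the face spanned by the rows in $I$. These rows of $\bar A$ are nonnegative. Strict complementarity [Goldman and Tucker, 1956] provides a min-max strategy against which every row unused by max-min strategies earns strictly less than the value. So there are a min-max $y^\star$ and $\gamma>0$ with $(\bar Ay^\star)_k\le-\gamma$ for all $k\notin I$.

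Fix a sequence $(x_t)$. Let $N=\sum_t\sum_{k\notin I}x_{t,k}$, and let $\ell_t^+\ge0$ be the part of $\ell_t$ contributed by the rows in $I$. Then

$$\sum_t\|\ell_t-\ell_t^+\|_\infty\le2N,\qquad \Phi(0)-\Phi(L_T)\le\omega-\gamma N .$$

We take $s_0\ge4$, so that $\beta_K\lesssim1/s$.

If $b=0$, the rows in $I$ have nonpositive mean and hence vanish. Then (4) gives $\sum_tD_t\le4\beta_KN$. Once $4\beta_K\le\gamma$, the surplus is at most

$$\min\{0,\omega-\gamma N\}+4\beta_KN\le4\beta_K\omega/\gamma\lesssim1 .$$

Now let $b=1$. Take a Hölder exponent $\alpha\le1/2$ for $h$, and put $p=1/(1-\alpha)\in(1,2]$. Suppose that $L_j\le\max L-u$ with $u>0$, and let $y=Q(L)$. Moving the mass $y_j$ to a leading coordinate cannot improve the learner's objective. Thus $uy_j\le Cy_j^\alpha/\eta$, so $y_j\lesssim(\eta u)^{-p}$. Applying this to $L+V_K$ and using Markov's inequality gives

$$\partial_j\Phi(L)\le C(\eta u)^{-p}+\mathbb P(\|V_K\|_\infty>u/4)\lesssim(s/u)^p. \tag{6}$$

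Let $G_{t,j}=\sum_{t'<t}\ell^+_{t',j}$. Let $\ell_t^\circ$ be the restriction of $\ell_t^+$ to the coordinates with $G_{t,j}\ge4N+s$. On those coordinates, $L_{t,j}\le-G_{t,j}/2$ and $G_{t+1,j}\le2G_{t,j}$. By (1) and (6),

$$\sum_t\langle\ell_t^\circ,\nabla\Phi(L_t)\rangle\lesssim\int_s^\infty(s/u)^p\,du\lesssim s .$$

We also have $\sum_t\|\ell_t-\ell_t^\circ\|_\infty\le2N+m(4N+s+2)$. Since $\ell_t^\circ\ge0$, inequality (4) gives

$$D_t\le\langle\ell_t^\circ,\nabla\Phi(L_t)\rangle+2\beta_K\|\ell_t-\ell_t^\circ\|_\infty .$$

The surplus is therefore at most $\omega-\gamma N+Cs+C(N+s)/s$. This is $O(s)$ when $s_0$ is large enough. □

### 3.2 Lower Bound

Under Assumption 1, put $v=\bar A^\top x^\star$ and $g=A^\top(x'-x^\star)$. Then

$$v\ge0,\qquad v_i=v_j=0,\qquad g_i-g_j=\delta,\qquad \|g\|_\infty\le1 .$$

To *play $\theta\in[-1,1]$* means to play $x^\star+\theta(x'-x^\star)$, which gives $\ell_t=v+\theta g$.

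The learner may be unresponsive near any particular score. The next lemma shows that she must respond somewhere in a window of width $O(s)$.

**Lemma 5.** *Let $t\ge0$, $0\le r\le K$ and $\varphi(u)=\Phi_r(-tv+ug)$. If $R\ge4\omega/\delta$, then $\varphi'(R)-\varphi'(-R)\ge\delta/2$.*

*Proof.* By (2), we have $\varphi(R)\ge Rg_i$, $\varphi(-R)\ge-Rg_j$ and $\varphi(0)\le\omega$. Convexity gives

$$\varphi'(R)-\varphi'(-R)\ge\frac{\varphi(R)+\varphi(-R)-2\varphi(0)}R\ge\delta-\frac{2\omega}R\ge\frac\delta2.\qquad\square$$

**Theorem 6.** *The following hold for all $\eta,\lambda,T$.*

*(i) Under Assumption 1,*

$$\mathrm{Sur}^{\rm obl}_T\ge\frac{\delta^2T}{64\omega+24\delta}-\frac\delta8 .$$

*(ii) In every game with $b=1$, we have $\mathrm{Sur}^{\rm obl}_T\gtrsim\min\{s,T\}$.*

*Proof.* (i) Put $R=\lceil4\omega/\delta\rceil$, so that $2R+1\le8\omega/\delta+3$. If $T\le2R+1$, the claimed bound is nonpositive.

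Otherwise, draw $U$ uniformly from $\{-R,\dots,R\}$. Play $-U/R$ in the first $R$ rounds and $U/R$ in the last $R$ rounds. In between, play pairs $(\chi,-\chi)$ with independent uniform signs $\chi$, and play $0$ in a leftover round. Then $L_T=-Tv\le0$, so $\Phi(L_T)\le\Phi(0)$. By (3), the surplus is at least $\sum_t\mathbb ED_t$.

If a pair starts in round $t$, then $L_t=-tv+Ug$. Let $\varphi(u)=\Phi(-(t+1)v+ug)$. Convexity gives $\varphi(U)\ge\Phi(L_t)-\langle v,\nabla\Phi(L_t)\rangle$. Averaging over the sign, we obtain

$$\mathbb E[D_t\mid U]\ge\tfrac12\bigl(\varphi(U+1)+\varphi(U-1)-2\varphi(U)\bigr).$$

These second differences telescope in $U$. By convexity and Lemma 5,

$$\mathbb ED_t\ge\frac{\varphi'(R)-\varphi'(-R)}{2(2R+1)}\ge\frac\delta{4(2R+1)} .$$

There are at least $(T-2R-1)/2$ pairs, and all other $D_t$ are nonnegative. Summing proves (i).

(ii) Some row $\ell$ of $\bar A$ has mean $\gamma>0$. Play it for $\tau=\min\{T,\lceil\gamma/(8\beta_K)\rceil\}$ rounds, and then play a max-min strategy. By Lemma 1, round $t<\tau$ earns $\langle\ell,\nabla\Phi(-t\ell)\rangle\ge\gamma-4\beta_Kt\ge\gamma/2$. Later rounds earn a nonnegative amount, and $\tau\gtrsim\min\{s,T\}$. □

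**Remark 1.** For MWU, $\omega=(\log m)/\eta+\mathbb E\max V_K$. Su's step-size condition makes the second term $O(1/(m\eta))$. In that range, part (i) gives $\Omega(\eta T\delta^2/\log m)-\delta/8$ with an absolute constant. Section 4 shows that $\log m$ is optimal.

Part (i) uses only convexity, differentiability and monotonicity of $\Phi$, and the first half of (2). It therefore holds for every continuous strictly convex regularizer, and for every centered noise process, independent of the play, whose marginal law is the same in all rounds.

We now let the optimizer use past releases.

**Theorem 7.** *Under Assumption 1, there is $c_0=c_0(A,h)>0$ such that, if $s\le c_0T$ and $s(1+\lambda)\ge K^{5/2}$, then*

$$\mathrm{Sur}^{\rm ad}_T\gtrsim\bigl(1+\lambda\sqrt{\log s}\bigr)\frac Ts+b\,s .$$

*Proof.* Write $\Lambda=\lambda\sqrt{\log s}$. For small $c_0\le1$, Theorem 6 already gives $\mathrm{Sur}^{\rm ad}_T\gtrsim T/s+bs$. We may therefore assume that $\Lambda\ge C_1$ for a large constant $C_1$, and it suffices to prove

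$$\mathrm{Sur}^{\rm ad}_T\ge c\,\Lambda T/s-Cbs. \tag{7}$$

Since $K\ge\log_2s$ and $s\ge\Lambda$, we can make both $s$ and $K$ as large as needed by increasing $C_1$.

*Step 1: blocks and a random offset.* Let $\zeta\in(0,1/20]$ be a constant, to be chosen before $C_1$. Set

$$k_0=\lceil\log_2K\rceil,\qquad \kappa=\lceil\zeta\log_2s\rceil,\qquad k=k_0+\kappa+2,\qquad M=2^k .$$

We have $M\le16Ks^\zeta$, and the hypothesis gives $K^2\le(2s\Lambda)^{4/5}$. For large $C_1$, it follows that

$$M^2\le512\,s^{9/10}\Lambda,\qquad M\le s,\qquad k\le K/2. \tag{8}$$

Let $R=\lceil4\omega/\delta+s\rceil\asymp s$, and draw $U$ uniformly from the real interval $[-R,R]$. Play $-U/R$ in the first $R$ rounds and $U/R$ in the last $R$ rounds. In each aligned block of length $M$ lying between these phases, follow the rule of Step 3, whose plays $\theta_t$ sum to zero over the block. In all other rounds play $0$, which earns a nonnegative surplus. For small $c_0$, the blocks cover at least $T-2R-2M\ge T/2$ rounds.

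The first and last phases lose at most $4R$ in total. If $b=0$, they lose nothing in expectation. Indeed, $v\ge0$ and $\langle v,\mathbf 1/m\rangle\le0$ then force $v=0$. The scores in these phases depend only on $U$, and they move from $0$ to $Ug$ and from $Ug$ back to $0$. The potential drops in (3) cancel, and every $D_t$ is nonnegative.

*Step 2: the averaged response is nearly linear.* Fix a block starting at $t_0$, and let $\Psi=\Phi_{K-k}$. Define

$$F(z)=\mathbb E_U\langle g,\nabla\Psi(-t_0v+Ug+z)\rangle=\frac{\Psi(-t_0v+Rg+z)-\Psi(-t_0v-Rg+z)}{2R},$$

and let $w=\nabla F(0)$. This vector is deterministic. By the second expression, $\nabla F$ is Lipschitz with constant $\beta_{K-k}/R\lesssim s^{-2}$. Using also $\nabla\Psi\in\Delta_m$ and Lemma 5, we get

$$\langle w,\mathbf 1\rangle=0,\qquad \langle w,g\rangle\ge\frac\delta{4R},\qquad |F(z)-F(0)-\langle w,z\rangle|\le\frac{C\|z\|_\infty^2}{s^2}. \tag{9}$$

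Each node or padding variable $\xi$ has $\mathrm{Var}\langle w,\xi\rangle=\nu^2:=2\lambda^2\|w\|_2^2$. By (9), $\nu\gtrsim\lambda/s$.

*Step 3: the rule within a block.* The optimizer knows $L_t$. After round $t$, he can therefore compute $X_t=\langle w,Z_t\rangle$ from the release modulo $\mathbf 1$.

1. In the first quarter of the block, play $0$ and record the average $\bar X$ of the $X_t$.
2. Divide the second quarter into $2^{\kappa-1}$ aligned *cells* of length $2^{k_0+1}$. The $\kappa$ bits $k_0+1,\dots,k-2$ of $t$ are constant on a cell. Let $J$ of them equal $1$. In the first half of the cell, play $0$ and record the average $\hat X$ of the $X_t$. In its second half, play
$$\theta_t=\mathrm{clip}\Bigl(\frac{\hat X-\bar X}{5\nu\sqrt J}\Bigr),$$
where clip is the projection onto $[-1,1]$.
3. In the second half of the block, play the constant that makes $\sum_t\theta_t=0$. Its absolute value is at most $1/4$.

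Bit $k-2$ equals $1$ in the second quarter, and the other $\kappa-1$ bits run through all patterns. So $1\le J\le\kappa$, and the average of $J$ over cells is $(\kappa+1)/2$.

Write $Z_t=W_t+Y_t$, where $W_t$ collects the levels below $k$. The node variables at levels $k$ and above are constant over the block, so they cancel in $\hat X-\bar X$. The padding variables of round $t$ do not affect any play up to and including round $t$. Consequently $U$, $Y_t$ and $(W_t,\theta_{t_0},\dots,\theta_t)$ are mutually independent. Also, $Y_t$ has the law of $V_{K-k}$.

Put $q_t=\sum_{t_0\le u<t}\theta_u$, so that $L_t=-tv+(U-q_t)g$. Since $v\ge0$, averaging over $U$ and $Y_t$ gives

$$\mathbb E\langle\ell_t,y_t\rangle\ge\mathbb E\,\theta_t\langle g,y_t\rangle=\mathbb E\bigl[\theta_tF\bigl(W_t-q_tg-(t-t_0)v\bigr)\bigr].$$

Expand $F$ by (9) and sum over the block. Each $\theta_t$ is an odd function of symmetric noise, so $\mathbb E\theta_t=0$. This removes the terms containing $F(0)$ and $\langle w,v\rangle$. The term containing $\langle w,g\rangle$ is nonnegative, because $\sum_t\theta_t=0$ implies $-\sum_t\theta_tq_t=\frac12\sum_t\theta_t^2$. The block therefore earns at least

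$$\sum_t\mathbb E\,\theta_t\langle w,W_t\rangle-\frac{CM(M^2+\lambda^2k)}{s^2}. \tag{10}$$

*Step 4: the forecast is correlated with the noise.* For $t$ in the second half of the block, no variable in $W_t$ occurs in the first half. These rounds contribute zero to the sum in (10).

Fix a cell, and let $S$ be the sum of $\langle w,\xi\rangle$ over its $J$ node variables at levels $k_0+1,\dots,k-2$. None of these occurs in the first quarter. Thus $\hat X-\bar X=S+\mathcal E$, where $\mathcal E$ is centered and independent of $S$.

To bound $\mathcal E$, consider either averaging window, and let its length be $2^f\ge K$. It contributes its padding variables and its node variables at levels $d<f$. The padding variables contribute variance at most $K\nu^2/2^f\le\nu^2$. Level $d$ has $2^{f-d-1}$ nodes of weight $2^{d-f}$ each, so the nodes contribute $\sum_{d<f}2^{d-f-1}\nu^2\le\nu^2/2$. The two windows contribute disjoint sets of variables. Hence

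$$\mathrm{Var}(S+\mathcal E)\le(J+3)\nu^2\le4J\nu^2 .$$

For $t$ in the second half of the cell, $\langle w,W_t\rangle-S$ involves only padding variables of round $t$ and node variables at levels at most $k_0$. These occur in neither window, so $\mathbb E\,\theta_t\langle w,W_t\rangle=\mathbb E\,\theta_tS$.

We have $|\mathrm{clip}(x)-x|\le x^2/4$. A linear combination of independent centered Laplace variables has fourth moment at most six times its squared variance. By Cauchy–Schwarz,

$$\mathbb E\,\theta_tS\ge\frac{\mathbb ES^2}{5\nu\sqrt J}-\frac{\mathbb E\bigl[|S|(S+\mathcal E)^2\bigr]}{100\nu^2J}\ge\nu\sqrt J\Bigl(\frac15-\frac{4\sqrt6}{100}\Bigr)\ge\frac{\nu\sqrt J}{10}.$$

There are $M/8$ such rounds in the block. Since $\sqrt J\ge J/\sqrt\kappa$, the average of $\sqrt J$ is at least $\sqrt\kappa/2$. So the sum in (10) is at least

$$M\nu\sqrt\kappa/160\ge cM\lambda\sqrt\kappa/s .$$

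*Step 5: the gain exceeds the error.* We use (8), together with $\lambda\sqrt\kappa\ge\sqrt\zeta\,\Lambda$, $\lambda\le s/\sqrt K$ and $\kappa\le\zeta K+1$. Up to a constant independent of $\zeta$ and $C_1$, the ratio of the error in (10) to the gain is at most

$$\frac{M^2+\lambda^2k}{s\lambda\sqrt\kappa}\le\frac{512}{\sqrt\zeta\,s^{1/10}}+\sqrt\zeta+\frac{k_0+3}{\sqrt K}.$$

Choose $\zeta$ small and then $C_1$ large, so that the error is at most half the gain. Each block then earns at least $cM\Lambda/s$. The blocks cover at least $T/2$ rounds, and the remaining rounds lose at most $Cbs$. This proves (7). □

### 3.3 The Optimal Surplus

The two sets of bounds match.

**Theorem 8.** *Fix $A$ and $h$.*

*(i) If $a=1$, then for all $\eta>0$, $\lambda\ge0$ and $T\ge2$,*

$$1+\mathrm{Sur}^{\rm obl}_T\asymp1+a\,\frac Ts+b\min\{s,T\}.$$

*If $a=0$, the same formula holds whenever $s\ge s_0$.*

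*(ii) If $a=1$, $s\le c_0T$ and $s(1+\lambda)\ge K^{5/2}$, then*

$$\mathrm{Sur}^{\rm ad}_T\asymp\bigl(1+\lambda\sqrt{\log s}\bigr)\frac Ts+b\,s .$$

*Proof.* The upper bounds are Theorem 2 and Proposition 4. The lower bounds follow from Lemma 3 and Theorems 6 and 7, since $\omega\lesssim s$. □

The condition $s(1+\lambda)\ge K^{5/2}$ holds for every $\eta$ when $\lambda\ge K$, and hence whenever $\epsilon\le1$. It also holds for every $\lambda$ when $\eta\le K^{-5/2}$.

**Corollary 9.** *Suppose that Assumption 1 holds and $T$ is sufficiently large. Let $\lambda=C_mK/\epsilon$ with $\epsilon\le1$, so that $\sigma\asymp\log^{3/2}T/\epsilon$.*

*(i) If $\eta=T^{-1/2}$ and $\sigma\le\sqrt T$, then*

$$\mathrm{Sur}^{\rm obl}_T\asymp\sqrt T,\qquad \mathrm{Sur}^{\rm ad}_T\asymp\frac{\sqrt T\log^{3/2}T}\epsilon .$$

*(ii) If $b=1$ and $\sigma\le T$, then*

$$\inf_\eta\mathrm{Sur}^{\rm obl}_T\asymp\sqrt T+\frac{\log^{3/2}T}\epsilon,\qquad \inf_\eta\mathrm{Sur}^{\rm ad}_T\asymp\sqrt{\frac T\epsilon}\,\log^{3/4}T .$$

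*Proof.* In (i), $s\asymp\sqrt T$, and Theorem 8 applies.

In (ii), we always have $T/s+\min\{s,T\}\gtrsim\sqrt T+\sigma$, and $\eta=T^{-1/2}$ attains this order. For the adaptive upper bound, apply Theorem 2 with $\eta=(T\sigma)^{-1/2}$. For the adaptive lower bound there are three cases:

- If $s\le T^{1/4}$, the surplus is at least of order $T/s\ge T^{3/4}\ge\sqrt{T\sigma}$.
- If $T^{1/4}<s\le c_0T$, it is at least of order $T\sigma/s+s\ge\sqrt{T\sigma}$.
- If $s>c_0T$, it is of order $T\ge\sqrt{T\sigma}$ by Theorem 6(ii). □

**Remark 2.** When $\sigma=\sqrt T$, part (i) gives surplus $\Theta(\sqrt T)$ for an oblivious optimizer and $\Theta(T)$ for an adaptive one. The upper bound of Su [2026, Theorem 2], whose privacy term is additive, therefore does not extend to an optimizer who reacts to the learner's past strategies. This is already so in matching pennies.

## 4 Examples

**Rock–paper–scissors.** Here $a=1$ and $b=0$. Fix $\epsilon$ and take $\eta=T^{-\beta}$ with $0<\beta<1$. The oblivious surplus is $\Theta(T^{1-\beta})$. Su [2026] asks whether a surplus of $\Omega(1/\eta)$ is also available. For oblivious play and $\beta>1/2$, it is not available in this game, and Theorem 8(i) shows that it is available exactly when $b=1$. The game $A=\mathrm{diag}(1,\frac12)$ has $a=b=1$.

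**The dependence on $m$.** Let $m=2^q$, and index the columns by $z\in\{\pm1\}^q$. Take two rows $\pm g$, where $g_z=\frac1q\sum_dz_d$. Then $b=0$, and Assumption 1 holds with $\delta=2$. Against MWU with $\lambda=0$, the scores stay on the line spanned by $g$. The softmax of such a score is a product measure, under which $g$ has variance at most $1/q$. Thus $D_t\le\eta/(2q)$, and the surplus is at most $\eta T/(2\log_2m)$. This matches Remark 1.

**The threshold $s_0$.** The game with rows $(0,0)$, $(\frac12,-1)$ and $(-1,\frac12)$ has $a=b=0$. Against noiseless MWU, alternating the last two rows earns an amount per pair that tends to $\frac14$ as $\eta\to\infty$. So the condition $s\ge s_0$ in Proposition 4 cannot be dropped.

## 5 Future Directions

Theorem 8(ii) does not cover games with $a=0$, the range $s>c_0T$, or the range $s(1+\lambda)<K^{5/2}$, in which privacy is weak and the step size is very large. Except in Theorem 6(i), we have not tracked how the constants depend on the game.

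Our adaptive optimizer observes mixed strategies or private releases. It would be useful to know the optimal surplus when he sees only actions sampled from the $y_t$.

Finally, the adaptive strategy relies on the reuse of tree nodes. Other correlated-noise mechanisms may concede less in a given game, although Remark 1 limits what any mechanism with centered noise of a fixed marginal law can achieve.
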